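\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{cond}{Condition}
\newtheorem{assm}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\col}{\operatorname{col}}

\title{Prescribed-time Koopman Identifier: One Sample Beyond the Rank Condition Determines Both Structure and Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
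In this paper, the finite-time guarantee for the Koopman identifier of Mazouchi, Nageshrao and Modares is extended from the parameters of a lifted model to its structure. Their theorem assumes that the chosen observables already obey an exact model and that a history stack has rank $d$, the length of the regressor. Here, the dictionary need not be invariant. For real-analytic observables and accessible real-analytic control-affine systems, it is shown that $d+1$ filtered samples from almost every piecewise-constant experiment of a specified form, however short, determine all Koopman-invariant subspaces of the dictionary and their exact models. This holds for both linear and bilinear models. The count is sharp, in the sense that on $d$ samples the whole dictionary has zero identification error, whatever the system is. An inversion-free update law with bounded velocity then reaches the largest invariant subspace and its parameters in a time chosen by the user. For smooth systems under an arbitrary exciting input, a bank of $d+1$ filters recovers the largest linear model that is exact along the trajectory. An error bound for perturbed data is also given, and the smallest exact library of observables is obtained by a graph search. Two worked examples illustrate the results.
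\end{abstract}

\section{Introduction}

A finite set of observables yields an exact linear model of a nonlinear system when its span is invariant under the Koopman operator \citep{brunton}. Identifying such a model involves two tasks. One must find an invariant subspace inside a dictionary of candidates (the structure), and one must find the matrices that govern it (the parameters). Regression methods such as Extended Dynamic Mode Decomposition \citep{williams} address the second task. They return a model whether or not the dictionary is invariant.

\citet{mazouchi} approach both tasks in continuous time by concurrent learning \citep{chowdhary}. Their main result, Theorem 1 of that paper, states that a discontinuous gradient flow identifies the parameters in finite time. It requires a library of observables with no approximation error, and a history stack whose rank equals the length $d$ of the regressor. The flow therefore uses at least $d$ stored samples and the current one. The library itself is chosen by Bayesian optimization, for which no recovery guarantee is given.

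Other work has strengthened the guarantee in the time domain. There are concurrent learning laws with a settling time independent of the initial estimate \citep{tatari}, laws with a prescribed settling time obtained through unbounded gains \citep{ochoa}, and hybrid finite-time estimators \citep{saoud}. For linear systems, \citet{wang} design inputs that meet the rank condition with the least number of filtered samples. In all of these works, exact convergence presupposes a correct model structure.

The structure has been studied separately, mostly in discrete time. The closest result is the Symmetric Subspace Decomposition (SSD) of \citet{haseli}. It computes the largest subspace that is invariant on the data, and this subspace is proved to be truly invariant in the limit of infinitely many dense samples. \citet{chen} show that a related sampled subspace is almost surely exact for all sufficiently large sample sizes. Principal angles are used to measure and improve approximate invariance by \citet{conradie} and \citet{shah}, and \citet{hong} search for invariant subspaces with personalized PageRank. To our knowledge, the exact number of samples at which invariance on the data becomes true invariance has not been determined.

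This paper shows that the number is $d+1$. Thus, the amount of data that \citet{mazouchi} use for the parameters of a given invariant library also suffices to find the largest invariant subspace of a dictionary that is not invariant. Theorem~\ref{thm:main} gives an update law that reaches this subspace and its model in a prescribed time. Under the hypotheses of \citet{mazouchi}, it returns their parameters with an exact settling time. For analytic accessible systems and almost every probing experiment, neither invariance nor the rank condition has to be assumed. The samples come from one arbitrarily short trajectory, and the model is exact on the whole state space. Theorem~\ref{thm:smooth} removes analyticity and accessibility for linear models, with a conclusion that is then limited to the observed trajectory.

Several ingredients are borrowed. The finite-time flow is that of \citet{romero}, the filters are those of \citet{modares}, and the subspace recursion is the classical one for unobservable subspaces \citep{dalessandro}. The use of generic experiments for analytic families is in the spirit of \citet{sontag}, whose bound counts unknown parameters. For linear models, such a count suggests $d+1$ once eigenfunctions are treated one at a time. A bilinear model need not have common eigenfunctions, and a direct count is then quadratic in the size of the dictionary. The main new step, Proposition~\ref{prop:key}, avoids counting. It uses the fact that $d$ samples leave only finitely many types of spurious irreducible models, and shows that one more sample removes all of them.

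Section 2 collects the tools and Section 3 states the problem. Section 4 contains the results and their proofs. Two examples are worked out in Section 5, and Section 6 concludes.

{\bf Notation.} $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\col(\cdot)$ stacks its arguments vertically. For a nonzero symmetric $Q\ge0$, $\lambda^+(Q)$ is its smallest positive eigenvalue. Projectors are orthogonal. A domain is a nonempty connected open subset of a Euclidean space. ``Analytic'' means real analytic, and ``almost every'' (a.e.) refers to Lebesgue measure.

\section{Preliminaries}

This section records one fact on discontinuous flows, one on analytic functions, and one on accessibility.

\begin{defn}\citep{filippov}
A Filippov solution of $\dot X=\mathcal I(X)$ is a locally absolutely continuous function whose derivative lies, for a.e.\ $t$, in
$\bigcap_{\delta>0}\bigcap_{\mathcal N}\overline{\rm co}\,\mathcal I(\mathcal B(X(t),\delta)\setminus\mathcal N)$.
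Here $\mathcal B$ is an open ball and $\mathcal N$ ranges over null sets.
\end{defn}

If $\mathcal I$ is bounded and measurable, such solutions exist for all $t\ge0$. The next proposition adapts a flow of \citet{romero} to a possibly singular matrix.

\begin{prop}\label{prop:flow}
Let $Q\ge0$ be symmetric, $T_0>0$, and $\bH=Q(X-X^\circ)$. Consider
\begin{equation}\label{eq:flow}
\dot X=-\alpha\frac{\|\bH\|\,\bH}{\langle \bH,Q\bH\rangle},\qquad \alpha=\frac{\|\bH(0)\|}{T_0},
\end{equation}
with right-hand side zero when $\bH=0$. There is a unique Filippov solution, its velocity is bounded, and
\[
\|\bH(t)\|=\|\bH(0)\|\max\{1-t/T_0,\,0\}.
\]
While $\bH\ne0$, one has $X(t)-X^\circ=e^{-s(t)Q}(X(0)-X^\circ)$, where $s$ is continuous and increasing and $s(0)=0$. For $t\ge T_0$, $X(t)-X^\circ=P_Q(X(0)-X^\circ)$, where $P_Q$ is the projector onto $\ker Q$.
\end{prop}

\noindent{\bf Proof.} The case $\bH(0)=0$ is trivial. Otherwise, the columns of $\bH$ lie in the range of $Q$, so the right-hand side has norm at most $\alpha/\lambda^+(Q)$. Where $\bH\neq0$, it is smooth and is a positive multiple of $-Q(X-X^\circ)$. This gives uniqueness and the exponential formula there. It also gives
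\[
\frac{d}{dt}\|\bH\|=\frac{\langle\bH,Q\dot X\rangle}{\|\bH\|}=-\alpha .
\]
Hence $\|\bH\|$ reaches zero at $T_0$ and cannot leave zero. Every Filippov velocity has its columns in the range of $Q$, so $P_QX$ is constant. Together with $\bH=0$, this determines $X$ for $t\ge T_0$. \hfill$\square$

\begin{lem}\label{lem:an}\citep{mityagin}
An analytic function on a domain is either identically zero or nonzero a.e.
\end{lem}

In particular, let $g_1,\dots,g_r$ be linearly independent complex-valued analytic functions on a domain. Their value vectors span $\C^r$, so $\det[g_i(\omega_j)]\ne0$ for some, and hence for a.e., tuple $(\omega_1,\dots,\omega_r)$.

\begin{lem}\label{lem:krener}\citep{krener}
Let the Lie algebra generated by smooth vector fields $\{f_v\}$ have rank $n$ throughout an open set $\cX_0\subseteq\R^n$. For all $x\in\cX_0$ and $\bar\tau>0$, there are $v_1,\dots,v_n$ such that the composition of flows
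\[
(\tau_1,\dots,\tau_n)\mapsto e^{\tau_nf_{v_n}}\circ\cdots\circ e^{\tau_1f_{v_1}}(x)
\]
has rank $n$, and takes a value in $\cX_0$, at some point of $(0,\bar\tau)^n$.
\end{lem}

\noindent{\bf Proof.} We recall Krener's induction. Suppose that $k<n$ flows give rank $k$, starting from $k=0$. Locally, their image is a $k$-dimensional submanifold of $\cX_0$. If all $f_v$ were everywhere tangent to it, their brackets would be too. Hence some $f_v$ is not tangent at some point. Appending its flow for a small positive time gives rank $k+1$. \hfill$\square$

\section{Problem Formulation}

Consider the unknown system
\begin{equation}\label{eq:sys}
\dot x=f_u(x):=F(x)+G(x)u,\qquad x\in\cX,\quad u\in\cU,
\end{equation}
where $\cX\subseteq\R^n$ is a domain and $\cU\subset\R^m$ is an open ball. Let $\xi:\cX\to\R^N$ be a known dictionary. Its derivative along \eqref{eq:sys} is $Y(x,u):=D\xi(x)f_u(x)$. The regressor is
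\begin{equation}\label{eq:reg}
Z=\col(Z_0,\dots,Z_q,\Psi)\in\R^d,\qquad Z_i\in\R^N,\quad\Psi\in\R^{m_\xi},\quad d=(q+1)N+m_\xi .
\end{equation}
With the convention $u_0=1$, two model classes are considered.
\begin{itemize}
\item[(L)] Linear models: $q=0$, $Z_0=\xi(x)$, and $\Psi=\Psi(x,u)$ is a known input term, such as $u$. This is the class of \citet{mazouchi}.
\item[(B)] Bilinear models: $q=m$, $m_\xi=0$, and $Z_i=u_i\xi(x)$.
\end{itemize}
A matrix $\Gamma$ with $d$ rows is split into blocks $\Gamma_0,\dots,\Gamma_q,\Gamma_\Psi$ according to \eqref{eq:reg}.

\begin{assm}\label{as:1}
$F$, $G$, $\xi$ and $\Psi$ are smooth. The signals $x$ and $u$ are measured, but $\dot x$ is not. The components of $Z$ are linearly independent functions on $\Omega:=\cX\times\cU$.
\end{assm}

The last requirement only excludes redundant regressors, and it is necessary for the rank condition below. The following definitions make sense for any pair $(Y,Z)$ of maps on a set $\Omega$ with the block sizes \eqref{eq:reg}, and they will be used in that generality.

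\begin{defn}\label{def:inv}
For a subspace $V\subseteq\R^N$, let $\cE(V)=V^{q+1}\times\R^{m_\xi}\subseteq\R^d$. The subspace $V$ is invariant if, for every $c\in V$, there is $\sigma\in\cE(V)$ such that
\begin{equation}\label{eq:inv}
Y^\top c=Z^\top\sigma\quad\text{on }\Omega.
\end{equation}
\end{defn}

A sum of invariant subspaces is invariant, so there is a largest one, $V^*$. Let $P^*$ be the projector onto $V^*$, and let $\Sigma^*\in\R^{d\times N}$ be the unique matrix with $Y^\top P^*=Z^\top\Sigma^*$. Since $P^*\Sigma_i^*=\Sigma^*_i$, the lifted state $z=P^*\xi(x)$ obeys the exact model
\begin{equation}\label{eq:model}
\dot z=\sum_{i=0}^q u_i\Sigma_i^{*\top}z+\Sigma_\Psi^{*\top}\Psi .
\end{equation}
The case with no approximation error in \citet{mazouchi} is $P^*=I$.

\medskip
\noindent{\bf Problem 1 (Joint prescribed-time identification).} Given $T>0$, design an update law that uses as few samples as possible and produces $P^*$ and $\Sigma^*$ within time $T$, with no prior information on $V^*$.
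\medskip

Derivatives are avoided as in \citet{modares} and \citet{mazouchi}. For a pole $a>0$, let
\[
\dot h=-ah+Z,\qquad \dot l=-al+\xi,\qquad h(0)=0,\quad l(0)=0,
\]
and set $y(t)=\xi(x(t))-al(t)-e^{-at}\xi(x(0))$. Integration by parts gives
\begin{equation}\label{eq:filter}
h(t)=\int_0^te^{-a(t-s)}Z(x(s),u(s))\,ds,\qquad
y(t)=\int_0^te^{-a(t-s)}Y(x(s),u(s))\,ds .
\end{equation}
The identification error of an estimate $\hat\Sigma$ is $e(t)=\hat\Sigma^\top h(t)-y(t)$.

A \emph{stack} of $p$ samples is a pair $\cS=(\bY,\bZ)\in\R^{p\times N}\times\R^{p\times d}$. The number $p$ includes the current sample. A \emph{filtered stack} has rows $y(t_j)^\top$ and $h(t_j)^\top$. A \emph{point stack} has rows $Y(\omega_j)^\top$ and $Z(\omega_j)^\top$, with $\omega_j\in\Omega$. Both kinds are \emph{consistent}, meaning that every identity \eqref{eq:inv} implies $\bY c=\bZ\sigma$.

Invariance \emph{on $\cS$} is defined by replacing \eqref{eq:inv} with $\bY c=\bZ\sigma$. The largest subspace invariant on $\cS$ is denoted by $V(\cS)$. For a consistent stack, $V^*\subseteq V(\cS)$. Normalizing the samples by nonzero scalars affects none of these notions.

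\begin{cond}\label{cond:rank}
$\operatorname{rank}\bZ=d$.
\end{cond}

\begin{defn}
A consistent stack is faithful if it satisfies Condition~\ref{cond:rank} and $V(\cS)=V^*$.
\end{defn}

For $\Gamma\in\R^{d\times N}$, define $R(\Gamma)=\bZ\Gamma-\bY$ and $W(\Gamma)=W_N$, where
\begin{equation}\label{eq:W}
W_0=0,\qquad W_{j+1}=R(\Gamma)^\top R(\Gamma)+\sum_{i=0}^q\Gamma_i^\top W_j\Gamma_i .
\end{equation}

\begin{prop}\label{prop:alg}
Let $\cS$ satisfy Condition~\ref{cond:rank}, and let $\Sigma=L\bY$ for any left inverse $L$ of $\bZ$.
\begin{enumerate}
\item[1)] $V$ is invariant on $\cS$ if and only if $V\subseteq\ker R(\Sigma)$ and $\Sigma_iV\subseteq V$ for $i=0,\dots,q$.
\item[2)] $V(\cS)=\ker W(\Sigma)$.
\item[3)] If $\cS$ is faithful, then $\Sigma P^*=\Sigma^*$, and a subspace is invariant on $\cS$ if and only if it is invariant.
\end{enumerate}
Moreover, for each $p\ge d$ there is a polynomial $\Pi$ in the entries of a stack such that a consistent stack $\cS$ is faithful if and only if $\Pi(\cS)\neq0$.
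\end{prop}

\noindent{\bf Proof.} The equation $\bY c=\bZ\sigma$ holds if and only if $\sigma=\Sigma c$ and $R(\Sigma)c=0$. This gives 1).

All terms in \eqref{eq:W} are positive semi-definite. Hence the spaces $K_j=\ker W_j$ satisfy
\[
K_0=\R^N,\qquad K_{j+1}=\{c\in\ker R(\Sigma):\ \Sigma_ic\in K_j\text{ for all }i\}.
\]
By induction, they decrease and contain $V(\cS)$. The sequence is constant once two consecutive terms agree, so $K_{N+1}=K_N$. By 1), $K_N$ is invariant on $\cS$, which gives 2).

For 3), consistency gives $\bY P^*=\bZ\Sigma^*$, so $\Sigma P^*=\Sigma^*$. Thus $Y^\top c=Z^\top\Sigma c$ on $\Omega$ for all $c\in V^*$. If $V$ is invariant on $\cS$, then $V\subseteq V^*$ and $\Sigma V\subseteq\cE(V)$, so $V$ is invariant. The converse follows from consistency.

Finally, take $L=(\bZ^\top\bZ)^{-1}\bZ^\top$. For a consistent stack of rank $d$, $V^*\subseteq\ker W(\Sigma)$. Equality holds exactly when some minor of $W(\Sigma)$ of order $N-\dim V^*$ is nonzero, with the empty minor equal to 1. Multiply the sum of the squares of these minors by a power of $\det(\bZ^\top\bZ)$. For a large enough power, the result is a polynomial $\Pi$ that vanishes whenever Condition~\ref{cond:rank} fails. \hfill$\square$

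\section{Main result}

The analysis starts in the sample domain, where faithful stacks are shown to be generic. The base learner is then analyzed without and with approximation error. The selection of a library comes last.

\subsection{Sample-domain Analysis: $d+1$ Samples Determine the Structure}

\begin{prop}\label{prop:key}
Let $Y$ and $Z$ be analytic on a domain $\Omega$, and let the components of $Z$ be linearly independent. Suppose that either $q=0$, or $(Y,Z)$ is the pair of class {\rm(B)} on $\cX\times\cU$. If $p\ge d+1$, then the point stack of a.e.\ $(\omega_1,\dots,\omega_p)\in\Omega^p$ is faithful.
\end{prop}

\noindent{\bf Proof.} The polynomial $\Pi$ of Proposition~\ref{prop:alg}, evaluated on point stacks, is analytic on $\Omega^p$. Adding points to a faithful stack keeps it faithful. By Lemma~\ref{lem:an}, it therefore suffices to find one faithful $(d+1)$-tuple.

We work over $\C$. Since $Y$ and $Z$ are real, the largest complex invariant subspace is stable under conjugation. It is therefore the complexification of $V^*$, and we keep the symbol $V^*$ for it. The same applies to $V(\cS)$.

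Let $M=(M_0,\dots,M_q)$ be a tuple of complex $k\times k$ matrices, $k\ge1$. Let $\cR_M$ be the finite-dimensional space of row-valued functions
\begin{equation}\label{eq:res}
g=Y^\top C-\sum_{i=0}^qZ_i^\top CM_i-Z^\top E,
\end{equation}
where $C\in\C^{N\times k}$ and the $k$ columns of $E$ lie in $\cE(V^*)$. We use three terms.
\begin{itemize}
\item A tuple of points \emph{tests} $M$ if no nonzero $g\in\cR_M$ vanishes at all of its points.
\item $M$ is \emph{irreducible} if no subspace other than $0$ and $\C^k$ is stable under all $M_i$.
\item A $d$-tuple is \emph{regular} if its matrix $\bZ$ is invertible.
\end{itemize}
Replacing every $M_i$ by $J^{-1}M_iJ$ replaces $\cR_M$ by $\cR_MJ$. Hence testing depends only on the similarity class of $M$. For fixed $M$, a tuple tests $M$ exactly when the Gram determinant of the evaluation map on $\cR_M$ is nonzero. This determinant is analytic in the points.

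\medskip
\emph{Step 1: Every $M$ is tested by some $d$-tuple.}

First let $q=0$. For a scalar $\lambda$, the space $\cR_\lambda$ is the image of $\C^N\times\cE(V^*)$ under
\[
(c,\sigma)\mapsto (Y-\lambda Z_0)^\top c-Z^\top\sigma .
\]
The source has dimension $N+\dim V^*+m_\xi$. For each $c\in V^*$, some pair $(c,\sigma)$ lies in the kernel. Hence $\dim\cR_\lambda\le N+m_\xi=d$. By the observation after Lemma~\ref{lem:an}, a.e.\ $d$-tuple tests $\lambda$.

We may assume that $M_0$ is upper triangular, with diagonal $\lambda_1,\dots,\lambda_k$. Choose a $d$-tuple that tests every $\lambda_j$, and let $g$ in \eqref{eq:res} vanish on it. Write $c_j$ for the columns of $C$, and suppose inductively that $c_1,\dots,c_{j-1}\in V^*$. The terms of $g_j$ involving these columns can be absorbed into $\sigma$, so $g_j\in\cR_{\lambda_j}$. Hence $g_j\equiv0$. This identity shows that $V^*+\C c_j$ is invariant, so $c_j\in V^*$. By induction, $g\equiv0$.

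Now consider class (B), and fix $v\in\cU$, with $v_0=1$. Then
\[
g(x,v)=Y(x,v)^\top C-\xi(x)^\top C\sum_{i}v_iM_i-\xi(x)^\top\sum_iv_iE_i .
\]
The pair $(Y(\cdot,v),\xi)$ on $\cX$ has $q=m_\xi=0$. Its largest invariant subspace contains $V^*$, and hence contains the columns of $\sum_iv_iE_i$. By the case just proved, there are $N$ points of $\cX\times\{v\}$ such that every $g\in\cR_M$ vanishing at them vanishes on $\cX\times\{v\}$. Collect these points for $m+1$ affinely independent values of $v$. Since $g$ is affine in $u$, the resulting $(m+1)N=d$ points test $M$.

\medskip
\emph{Step 2: A regular $d$-tuple tests all but finitely many irreducible classes.}

Let $\Sigma=\bZ^{-1}\bY$ for this tuple. By Proposition~\ref{prop:alg}, $\Sigma_iV^*\subseteq V^*$, so each $\Sigma_i$ induces a map $\bar\Sigma_i$ on $\C^N/V^*$. Let $M$ be irreducible, and let a nonzero $g\in\cR_M$ vanish on the tuple. Then $\Sigma_iC=CM_i+E_i$ for all $i$. The map $\bar C:\C^k\to\C^N/V^*$ induced by $C$ therefore satisfies
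\[
\bar\Sigma_i\bar C=\bar CM_i,\qquad i=0,\dots,q .
\]
If $\bar C=0$, the columns of $C$ lie in $V^*$, so $g=Z^\top\Gamma$ for a constant matrix $\Gamma$. Regularity then forces $g\equiv0$, a contradiction. Hence $\bar C\ne0$. Its kernel is stable under all $M_i$, so $\bar C$ is injective. Thus $M$ is a composition factor of $(\bar\Sigma_0,\dots,\bar\Sigma_q)$. By the Jordan--H\"older theorem, there are at most $N$ such classes.

\medskip
\emph{Step 3: Some $(d+1)$-tuple of rank $d$ tests every irreducible $M$.}

We choose $\omega_1,\dots,\omega_{d+1}$ in turn, keeping two properties of $(\omega_1,\dots,\omega_j)$.
\begin{itemize}
\item[(a)] If $j\le d$, it extends to a regular $d$-tuple.
\item[(b)] For each irreducible $M$, it extends to a $(d+1)$-tuple that tests $M$. The extension may depend on $M$.
\end{itemize}
For $j=0$, (a) follows from linear independence and (b) from Step 1. Suppose that both hold for some $j\le d$, and take a regular extension $(\omega_1,\dots,\omega_j,\zeta_{j+1},\dots,\zeta_d)$. If this $d$-tuple tests $M$, then so does
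\[
(\omega_1,\dots,\omega_j,\,\omega,\,\zeta_{j+1},\dots,\zeta_d)
\]
for \emph{every} $\omega$. For such $M$, any choice of $\omega_{j+1}$ preserves (b).

By Step 2, only finitely many classes remain. For each of them, take an extension given by (b) and vary its $(j+1)$-th entry. By Lemma~\ref{lem:an}, it still tests that class for a.e.\ value of the entry. If $j<d$, a.e.\ replacement of $\zeta_{j+1}$ likewise preserves regularity. Hence a.e.\ $\omega_{j+1}$ preserves both (a) and (b). The final tuple tests every irreducible $M$, and its first $d$ points are regular.

\medskip
\emph{Step 4: The stack $\cS$ of this tuple is faithful.}

Suppose that $V(\cS)\ne V^*$, and let $\Sigma$ be as in Proposition~\ref{prop:alg}. Both spaces are stable under all $\Sigma_i$. Take a minimal nonzero stable subspace of $V(\cS)/V^*$, and let the columns of $C$ be lifts to $V(\cS)$ of a basis of it. Then $\Sigma_iC=CM_i+E_i$, where $M$ is irreducible and the columns of each $E_i$ lie in $V^*$.

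Set $E=\col(E_0,\dots,E_q,\Sigma_\Psi C)$. The function \eqref{eq:res} becomes $g=Y^\top C-Z^\top\Sigma C$. It vanishes on the tuple because $R(\Sigma)C=0$. By Step 3, $g\equiv0$. Hence $V^*+\operatorname{range}C$ is invariant, which contradicts the maximality of $V^*$. \hfill$\square$

\begin{rem}
For an analytic discrete-time system $x^+=\Phi(x)$ on a domain, take $Y=\xi\circ\Phi$ and $Z=\xi$, with $\xi$ analytic. Under the full-rank assumption of \citet{haseli}, SSD returns $V(\cS)$. Proposition~\ref{prop:key} therefore shows that SSD is almost surely exact on $N+1$ snapshot pairs whose initial states are drawn independently from a density.
\end{rem}

\subsection{Base Learner: Prescribed-time Identifier of Structure and Parameters}

Let $t_0$ be the time of the most recent sample. The stack is held fixed from then on. Start from any $\hat\Sigma(t_0)$ and from $\hat P=I$. The update law is
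\begin{align}
\dot{\hat\Sigma}&=-\alpha_1\frac{\|\bH_1\|\,\bH_1}{\langle\bH_1,\bZ^\top\bZ\bH_1\rangle},
&\bH_1&=\bZ^\top(\bZ\hat\Sigma-\bY), &&t\ge t_0,\label{eq:law1}\\
\dot{\hat P}&=-\alpha_2\frac{\|\bH_2\|\,\bH_2}{\langle\bH_2,W(\hat\Sigma)\bH_2\rangle},
&\bH_2&=W(\hat\Sigma)\hat P, &&t\ge t_0+T/2,\label{eq:law2}
\end{align}
where $\alpha_1=2\|\bH_1(t_0)\|/T$ and $\alpha_2=2\|\bH_2(t_0+T/2)\|/T$. Each right-hand side is zero when its $\bH_i$ is zero. Equation \eqref{eq:law1} is the law of \citet{mazouchi} with their exponent $r=0$ and with the current sample held. Neither equation needs a matrix inverse, a matrix factorization, or the dimension of $V^*$.

\begin{assm}\label{as:2}
$F$, $G$, $\xi$ and $\Psi$ are analytic, and the Lie algebra generated by $\{f_v:v\in\cU\}$ has rank $n$ at $x(0)$.
\end{assm}

\begin{defn}
Fix $\bar\tau>0$ such that the solution of \eqref{eq:sys} exists in $\cX$ on $[0,np\bar\tau]$ for all piecewise-constant inputs in $\cU$. A $p$-sample experiment applies constant inputs $v_1,\dots,v_{np}$ for durations $\tau_1,\dots,\tau_{np}$, and samples \eqref{eq:filter} at the times $t_j=\tau_1+\dots+\tau_{nj}$, $j=1,\dots,p$. It is identified with the point $(v,\tau,a)$ of the domain
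\[
\Lambda_p=\cU^{np}\times(0,\bar\tau)^{np}\times(0,\infty).
\]
\end{defn}

Every sufficiently small $\bar\tau$ is admissible, and the ball $\cU$ may be arbitrarily small. A statement that holds for a.e.\ experiment holds with probability one when $(v,\tau,a)$ is drawn from any density.

\begin{thm}\label{thm:main}
Consider the system \eqref{eq:sys} with model class {\rm(L)} or {\rm(B)}, and let Assumption~\ref{as:1} hold.
\begin{enumerate}
\item[1)] For every consistent stack satisfying Condition~\ref{cond:rank}, the law \eqref{eq:law1}--\eqref{eq:law2} has a unique Filippov solution, with bounded velocity. For $t\ge t_0+T$, $\hat\Sigma$ is the least-squares solution of $\bZ\Sigma=\bY$ and $\hat P$ is the projector onto $V(\cS)$. If $P^*=I$ and $\hat\Sigma(t_0)\ne\Sigma^*$, then $\hat P\equiv I$ and $\hat\Sigma$ reaches $\Sigma^*$ with the exact settling time $T/2$.
\item[2)] Let Assumption~\ref{as:2} hold and $p\ge d+1$. Then the stack of a.e.\ $p$-sample experiment is faithful. For such a stack, every $T>0$ and every $\hat\Sigma(t_0)$,
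\begin{equation}\label{eq:concl}
\hat P(t)=P^*,\qquad \hat\Sigma(t)\hat P(t)=\Sigma^*,\qquad \hat P(t)e(t)=0\qquad\text{for }t\ge t_0+T,
\end{equation}
whatever admissible input is applied after $t_0=t_p$.
\item[3)] Let Assumption~\ref{as:2} hold and $p\le d$. Then $V(\cS)=\R^N$ for a.e.\ $p$-sample experiment. Hence the number $d+1$ in 2) cannot be lowered for any system with $P^*\ne I$.
\end{enumerate}
\end{thm}

\noindent{\bf Proof.} 1) Let $\Sigma$ be the least-squares solution. Then $\bH_1=\bZ^\top\bZ(\hat\Sigma-\Sigma)$ and $\bZ^\top\bZ>0$. By Proposition~\ref{prop:flow}, $\hat\Sigma=\Sigma$ from time $t_0+T/2$ on, and not earlier unless it starts there. Equation \eqref{eq:law2} is then \eqref{eq:flow} with $Q=W(\Sigma)$, $X^\circ=0$ and initial value $I$. So $\hat P$ reaches the projector onto $\ker W(\Sigma)=V(\cS)$ by time $t_0+T$. If $P^*=I$, consistency gives $\bY=\bZ\Sigma^*$, so $\Sigma=\Sigma^*$ and $W(\Sigma)=0$.

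\smallskip
2) On each constant piece, $(x,h,y)$ solves a differential equation that is analytic in the state, the input value and $a$. The stack is therefore analytic on $\Lambda_p$. By Proposition~\ref{prop:alg} and Lemma~\ref{lem:an}, it suffices to find one experiment with a faithful stack.

Let $\pi(\omega_1,\dots,\omega_p)$ be the value of $\Pi$ on a point stack. By Proposition~\ref{prop:key}, the analytic function $\pi$ is not identically zero. Let $\cX_0$ be the open set on which the Lie algebra has rank $n$. We choose the input in blocks of $n$ pieces, and write $\omega_j=(x(t_j),v_{nj})$.

Suppose that, after $j<p$ blocks, the state lies in $\cX_0$ and $\pi(\omega_1,\dots,\omega_j,\cdot)\not\equiv0$. This holds for $j=0$. By Lemma~\ref{lem:krener}, there is a next block whose endpoint lies in $\cX_0$ and has rank $n$ as a function of the $n$ durations. Let the last input value of the block vary too. The map from these $n+m$ variables to $\omega_{j+1}$ has an invertible block-triangular Jacobian. Hence the attainable points $\omega_{j+1}$ contain a nonempty open subset of $\cX_0\times\cU$. By Lemma~\ref{lem:an}, one of them satisfies $\pi(\omega_1,\dots,\omega_{j+1},\cdot)\not\equiv0$. After $p$ blocks, $\pi(\omega_1,\dots,\omega_p)\neq0$.

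Fix this input. The trajectory does not depend on $a$. Along it, $Y$ and $Z$ are bounded and have the left limits $Y(\omega_j)$ and $Z(\omega_j)$ at $t_j$. Thus \eqref{eq:filter} gives
\[
a\,y(t_j)\to Y(\omega_j),\qquad a\,h(t_j)\to Z(\omega_j)\qquad\text{as }a\to\infty .
\]
For large $a$, it follows that $\Pi(a\bY,a\bZ)\ne0$. The consistent stack $(a\bY,a\bZ)$ is then faithful, and so is $(\bY,\bZ)$. This is the required experiment.

For a faithful stack, 1) and Proposition~\ref{prop:alg} give the first two equalities in \eqref{eq:concl}. The third follows because $\hat Pe=\Sigma^{*\top}h-P^*y$, which vanishes by \eqref{eq:filter} and the definition of $\Sigma^*$.

\smallskip
3) Since the components of $Z$ are independent and $p\le d$, the polynomial $\det(\bZ\bZ^\top)$ is nonzero on some point stack. Repeat the argument of 2) with this polynomial in place of $\Pi$. It shows that $\bZ$ has full row rank for a.e.\ experiment. Then $\bY c=\bZ\sigma$ has a solution $\sigma\in\R^d=\cE(\R^N)$ for every $c$. \hfill$\square$

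\begin{rem}
Part 3) limits every method that accepts a model because its identification error on the stack is zero. No lower bound is claimed for estimators that use other information, such as the full trajectory.
\end{rem}

\begin{rem}
Holding the current sample is what makes the settling time exact. The formula $\|\bH_\theta(0)\|/\alpha_\theta$ of \citet{mazouchi} is derived by treating their data matrix $\mathbf A_\theta$ as constant, although it contains the current regressor. For example, take $\dot x=-x$, $\xi=x$, $x(0)\neq0$, and a stack recorded beforehand. Their law moves the parameter error toward zero at speed $\alpha_\theta/\mathbf A_\theta(t)$. Since $h(0)=0$ and $h(t)\ne0$ for $t>0$, one has $\mathbf A_\theta(t)>\mathbf A_\theta(0)$. For a nonzero initial error, the settling time is therefore strictly larger than the formula states.
\end{rem}

\begin{rem}
The live sample can be used without holding it, at the price of an unbounded gain of the type used by \citet{ochoa}. Let $p=d+1$, and store only the first $d$ samples. For a.e.\ experiment they have rank $d$, by the proof of 3). Let \eqref{eq:law1} finish on them at a time $t'<t_p$.

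Form $W(t)$ by \eqref{eq:W} from $\hat\Sigma$, the stored samples and the live sample. Apply Proposition~\ref{prop:alg} with the left inverse that ignores the last row. It gives $\ker W(t)\supseteq V^*$, with equality at $t_p$. By continuity, $W(t)\ge\mu(I-P^*)$ near $t_p$ for some $\mu>0$. The law $\dot{\hat P}=-(t_p-t)^{-2}W(t)\hat P$, with $\hat P(t')=I$, keeps $P^*\hat P=P^*$. Hence $\|\hat P-P^*\|=O(e^{-\mu/(t_p-t)})$ as $t\uparrow t_p$.
\end{rem}

Neither half of Assumption~\ref{as:2} can simply be dropped from 2). Take $\xi=x_1$ and $\Psi=u$. The system $\dot x_1=u$ gives the same data as $\dot x_1=u+b(x_1)$ if the smooth function $b$ is supported away from the visited states. Similarly, the data of $\dot x_1=u+\beta x_2$, $\dot x_2=0$, with $x_2(0)=0$, do not depend on $\beta$. In both cases, systems with different $V^*$ cannot be told apart. Invariance along the trajectory can still be identified, however, and again from $d+1$ samples.

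\begin{thm}\label{thm:smooth}
Consider class {\rm(L)} under Assumption~\ref{as:1} only. Let $u$ be any bounded measurable input for which the components of $Z(x(\cdot),u(\cdot))$ are linearly independent elements of $L^2(0,t_0)$. Define $P^\circ$ and $\Sigma^\circ$ like $P^*$ and $\Sigma^*$, but with \eqref{eq:inv} required only along the trajectory, for a.e.\ $t\in[0,t_0]$. Form a stack by sampling $p\ge d+1$ filters \eqref{eq:filter}, with poles $a_1,\dots,a_p$, at the single time $t_0$. Then, for a.e.\ $(a_1,\dots,a_p)\in(0,\infty)^p$, the law \eqref{eq:law1}--\eqref{eq:law2} gives $\hat P=P^\circ$ and $\hat\Sigma\hat P=\Sigma^\circ$ for all $t\ge t_0+T$.
\end{thm}

\noindent{\bf Proof.} Write $(y_a,h_a)$ for the value of \eqref{eq:filter} at $t_0$. This pair is analytic in $a\in(0,\infty)$. By uniqueness of the Laplace transform, $y_a^\top c=h_a^\top\sigma$ for all $a>0$ if and only if $Y^\top c=Z^\top\sigma$ a.e.\ along the trajectory. Taking $c=0$ shows that the components of $a\mapsto h_a$ are independent. The equivalence also shows that the projector and parameter matrix of the pair $(y_a,h_a)$ are $P^\circ$ and $\Sigma^\circ$. Proposition~\ref{prop:key}, with $q=0$ and $\Omega=(0,\infty)$, shows that a.e.\ stack is faithful for this pair. The conclusion follows from part 1) of Theorem~\ref{thm:main} and Proposition~\ref{prop:alg}. \hfill$\square$

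\medskip
The excitation hypothesis of Theorem~\ref{thm:smooth} is necessary for Condition~\ref{cond:rank} to hold on any filtered stack from $[0,t_0]$. If the dictionary is invariant, then $P^\circ=I$ and $\Sigma^\circ=\Sigma^*$.

\subsection{Prescribed-time Identifier with Approximation Error}

Suppose now that the learner receives a stack $\cS'$ within distance $\epsilon$ of a faithful stack $\cS$. This covers small measurement errors. By Gr\"onwall's inequality, it also covers small perturbations of the vector field, under which \eqref{eq:model} acquires an approximation error. A perturbation can destroy the kernel of $W$, so \eqref{eq:law2} is given a dead zone: $\hat P$ is frozen as soon as $\|\bH_2\|\le\eta$.

Let $\Sigma$ be the least-squares solution for $\cS$, and let $W=W(\Sigma)$. Set $\mu=\lambda^+(W)$, or $\mu=1$ if $W=0$. Primes denote the corresponding matrices for $\cS'$. Both matrices are smooth functions of the stack where Condition~\ref{cond:rank} holds. Hence there are $\epsilon_0,K>0$, depending only on $\cS$, such that for $\epsilon\le\epsilon_0$ the stack $\cS'$ satisfies Condition~\ref{cond:rank} and
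\[
\|\Sigma'-\Sigma\|\le K\epsilon,\qquad \|W'-W\|\le K\epsilon .
\]

\begin{thm}\label{thm:robust}
Let $0<\epsilon\le\epsilon_0$ and $2K\epsilon\le\eta\le\mu/2$. Run \eqref{eq:law1}--\eqref{eq:law2} on $\cS'$ with the dead zone $\eta$. Then, for all $t\ge t_0+T$,
\[
\|\hat P-P^*\|\le\rho:=\frac{\eta}{\mu}\Big(4+\ln\Big(1+\frac{2\|W\|}{\eta}\Big)\Big),\qquad
\|\hat\Sigma\hat P-\Sigma^*\|\le K\epsilon+\|\Sigma\|\rho .
\]
If $\rho<1/2$, then exactly $\dim V^*$ eigenvalues of $\hat P$ exceed $1/2$. For $\eta=2K\epsilon$, both errors are $O(\epsilon\ln(1/\epsilon))$ as $\epsilon\to0$.
\end{thm}

\noindent{\bf Proof.} By Proposition~\ref{prop:flow}, the final values are reached by time $t_0+T$. They are $\hat\Sigma=\Sigma'$ and $\hat P=e^{-sW'}$, where $s\ge0$ is the first value with $\|W'e^{-sW'}\|\le\eta$.

Let $k=\dim V^*$. By the Hoffman--Wielandt inequality, the ordered eigenvalue vectors of $W'$ and $W$ differ in Euclidean norm by at most $\|W'-W\|\le\eta/2$. So the $k$ smallest eigenvalues of $W'\ge0$ have Euclidean norm at most $\eta/2$, and the others are at least $\mu/2$. Let $P'$ be the spectral projector for the first group. For every $r\ge0$,
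\[
\|W'e^{-rW'}\|\le\frac\eta2+\Big(\|W\|+\frac\eta2\Big)e^{-r\mu/2}.
\]
Hence $s\le(2/\mu)\ln(1+2\|W\|/\eta)$. The inequality $1-e^{-s\lambda}\le s\lambda$ and the stopping rule give
\[
\|P'\hat P-P'\|\le\frac{s\eta}{2},\qquad \|(I-P')\hat P\|\le\frac{2\eta}{\mu}.
\]
The projectors $P'$ and $P^*$ have equal rank, and $W'P^*=(W'-W)P^*$. The usual Davis--Kahan estimate is therefore
\[
\|P'-P^*\|=\sqrt2\,\|(I-P')P^*\|\le\frac{2\sqrt2}{\mu}\|W'P^*\|\le\frac{\sqrt2\,\eta}{\mu}.
\]
Adding the three bounds gives the first claim. The second follows from
\[
\hat\Sigma\hat P-\Sigma^*=(\Sigma'-\Sigma)\hat P+\Sigma(\hat P-P^*)
\]
and $0\le\hat P\le I$. The eigenvalue count follows from Weyl's inequality. \hfill$\square$

\begin{rem}
The constants $K$ and $\mu$ depend on the stack, and they can be poor for short experiments or large dictionaries. Theorem~\ref{thm:main} settles how many samples exact recovery needs. It gives no bound on their conditioning.
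\end{rem}

\subsection{Meta Learner}

A library $\theta\subseteq\{1,\dots,N\}$ is called \emph{exact} if the span of the coordinate vectors $\mathbf 1_k$, $k\in\theta$, is invariant. The smallest exact library containing a required set $\theta_0$, such as the state coordinates, can be read from one run of the base learner. After convergence, form a directed graph on $\{1,\dots,N\}$ with an arc $k\to j$ whenever $(\hat\Sigma_i)_{jk}\ne0$ for some $i\in\{0,\dots,q\}$. See \citet{hong} for a related graph-based search.

\begin{cor}\label{cor:meta}
Let Assumptions~\ref{as:1} and \ref{as:2} hold. The following statements hold for a.e.\ $p$-sample experiment.
\begin{enumerate}
\item[1)] Let $p\ge d+1$, and let $\theta^*$ consist of $\theta_0$ and all vertices reachable from it. If $\hat P\mathbf 1_k=\mathbf 1_k$ for all $k\in\theta^*$, then $\theta^*$ is the unique smallest exact library containing $\theta_0$. Otherwise, no exact library contains $\theta_0$.
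\item[2)] Let $p\ge(q+1)\nu+m_\xi+1$, regardless of $N$. Then a library with at most $\nu$ elements is exact if and only if its own least-squares model has zero error on the stack.
\end{enumerate}
\end{cor}

\noindent{\bf Proof.} For 1), the stack is faithful by Theorem~\ref{thm:main}. By Proposition~\ref{prop:alg}, $\theta$ is then exact if and only if $\mathbf 1_k\in V^*$ for all $k\in\theta$ and no arc leaves $\theta$. The set $\theta^*$ is the smallest set that contains $\theta_0$ and has no outgoing arc, which proves the claim.

For 2), apply Theorem~\ref{thm:main} to each of the finitely many libraries of size at most $\nu$, regarded as a dictionary. Each has a regressor of length at most $p-1$. Outside a finite union of null sets, all of their stacks are faithful. Zero error means that the whole library is invariant on its stack, and this is now equivalent to exactness. \hfill$\square$

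\medskip
Part 2) justifies the use of stored samples to score libraries in \citet{mazouchi}, as far as exactness is concerned. Part 1) removes the search over libraries whenever an exact one exists.

\section{Examples}

The two examples below are worked out by hand. No numerical simulation is reported.

\medskip
\noindent{\bf Example 1:} The first example of \citet{mazouchi} is
\[
\dot x_1=-x_1,\qquad \dot x_2=-x_2-2x_1^2+x_1^4+u,\qquad x(0)=(1,-1),
\]
in class (L), with $\Psi=u$ and
\[
\xi=(x_1,\ x_2,\ x_1x_2,\ x_1^2,\ x_2^2,\ x_1^2x_2,\ x_1x_2^2,\ x_1^2x_2^2,\ x_1^4)^\top .
\]
The vectors $F$ and $G$ are independent at $x(0)$, so Assumption~\ref{as:2} holds. Comparing the coefficients of $u$ in \eqref{eq:inv} shows that $\partial(c^\top\xi)/\partial x_2$ is constant for $c\in V^*$. This leaves only $x_1,x_2,x_1^2,x_1^4$, and their span is invariant. Thus $P^*\ne I$, and Theorem 1 of \citet{mazouchi} does not apply to the full dictionary. They find the library $\{1,2,4,9\}$ with 21 stored samples, at the 29th iteration of Bayesian optimization.

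Here $d=10$. For a.e.\ experiment, 11 samples and one run of \eqref{eq:law1}--\eqref{eq:law2} return this library and its exact model. With 10 samples, all nine observables fit the data without error. By Corollary~\ref{cor:meta}, six samples decide the exactness of every library with at most four elements.

\medskip
\noindent{\bf Example 2:} Consider class (B), with $\xi=(x_1,x_2,x_1^2)^\top$ and
\[
\dot x_1=x_2-x_1^2,\qquad \dot x_2=2x_1(x_2-x_1^2)+x_1u,\qquad x(0)=(1,1).
\]
In the coordinates $w_1=x_1$ and $w_2=x_2-x_1^2$, the system is $\dot w_1=w_2$, $\dot w_2=uw_1$. The input field $(0,w_1)$ and its bracket $(-w_1,w_2)$ with the drift are independent at $w(0)=(1,0)$. Hence Assumption~\ref{as:2} holds.

The derivative of $w_1^2$ is $2w_1w_2$, which is not in the span of the regressor. So $V^*$ corresponds to $\operatorname{span}\{x_1,\,x_2-x_1^2\}$. Its two model matrices have no common eigenvector. Moreover, no nonempty library is exact, since $x_1$ is the only dictionary element in this span and $\dot x_1=w_2$. A search over libraries therefore cannot produce an exact model. Theorem~\ref{thm:main} recovers one from $d+1=7$ samples.

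\section{Conclusion}

The finite-time guarantee for Koopman identification has been extended from the parameters of a given invariant library to the structure and parameters of a dictionary that need not be invariant. For analytic accessible systems, one sample beyond the rank condition generically makes invariance on the data equivalent to true invariance, for both linear and bilinear models. Fewer samples do not. Two discontinuous gradient flows then produce the largest invariant subspace and its model in a prescribed time, and the smallest exact library follows from a graph search. Quantitative bounds on the conditioning of such minimal stacks, and a bilinear version of Theorem~\ref{thm:smooth}, are left open.

\end{document}
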